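# Decomposition Sampling with Unknown Weights at the Optimal Exponential Rate

Claude

*Autonomous unpublished manuscript*

**Abstract** Decomposition sampling runs independent Markov chains on overlapping parts of a sample space and merges their output. The probabilities of the parts must be estimated, and the usual estimates can leave a total variation error of order $1/M$ after $M$ steps. We give a merging rule with exponentially small error. On a linked cover the error after burn-in is at most $C\exp(-cM/(\tau R))$, where $\tau$ bounds the relaxation times of the chains, $R$ is the sum of the inverse overlaps, and $c,C$ are universal. The rule needs no knowledge of $\tau$ or $R$, and the chains never interact. A lower bound shows that the exponent is optimal up to a constant factor, even among adaptive schemes with interacting chains. Both bounds have versions for covers linked along a graph, with $R$ an effective resistance. The main tool is a randomized complex-valued ergodic average that makes analytic functions of a mean nearly unbiased.

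**Keywords** Parallel computing · Metropolis–Hastings · Stratified MCMC · Bias reduction · Minimax rates.

## 1 Introduction

A Metropolis–Hastings (MH) chain may mix quickly within regions of the sample space and slowly between them. Hallgren and Koski (2014) therefore cover the space by $W$ overlapping parts and give each part to an agent, which runs its own chain. The agents communicate only at the end, when their samples are merged.

Their main result, Proposition 1 of that paper, concerns the total variation distance between a merged draw and the target. It bounds this distance when the probabilities of the parts are known. When they are estimated from the overlaps, it gives convergence to zero without a rate. This paper determines the best possible rate in the second case.

Estimating the probabilities is a well studied problem. Vardi (1985) treats it by maximum likelihood. Dinner et al (2020) and Park (2026) prove central limit theorems for eigenvector estimators computed from parallel chains. Lee et al (2026) give non-asymptotic bounds for umbrella sampling, with independent samples in each part and a cost polynomial in the inverse accuracy. These results concern expectations. For producing a draw, the obstacle is that the estimated probabilities are nonlinear functions of averages, and so are biased at order $1/M$. Section 3.1 shows this on three points.

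Known routes to higher accuracy change the setting. A single chain moving between the parts converges geometrically (Madras and Randall 2002), but it is sequential. The unbiased estimators of Jacob et al (2020) require couplings and give signed measures. Fotakis et al (2022) draw exactly from a finite distribution using its conditionals, but they need independent conditional samples and a random running time.

We keep the original setting of dependent samples, a fixed budget and no interaction. For a linked cover we prove that, after burn-in,

$$M\asymp\tau R\log(1/\varepsilon)$$

steps per agent suffice for error $\varepsilon$ and are necessary in the worst case. No logarithmic factor separates the two bounds. The lower bound assumes that the guaranteed overlaps and $\varepsilon$ are below universal constants. It covers every scheme that accesses the target through the local samplers.

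Several ingredients are borrowed. Extrapolation in the run length is the idea behind the generalized jackknife (Schucany et al 1971). Randomized Taylor expansions are used with independent data by Blanchet et al (2015), and complex perturbations remove bias under Gaussian noise in Stefanski (1989). Least squares on logarithms of ratios, and its link with effective resistance, appear in Hendrickx et al (2019). Our proofs use the spectral perturbation method, as in Lezaud (1998), and the analytic continuation of a simulation scheme, as in Nacu and Peres (2005). The new device is a single bounded complex coefficient that extrapolates a Markov chain average to all orders at once.

Section 2 sets up the problem and describes three algorithms.

1. Algorithm 1 merges the reports of the agents into a draw.
2. Algorithm 2 computes the complex averages that the agents report.
3. Algorithm 3 selects a candidate point in each part.

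Section 3 contains examples and a discussion. The formal statements are in Appendix A and their proofs in Appendix B.

## 2 Decomposition Sampling with Complex Weights

Let $\pi$ be a probability distribution on $\mathsf S$. Let $C_1,\dots,C_W$, $W\ge2$, be a measurable cover with $\pi(C_j)>0$, and write $\pi_j=\pi(\cdot\mid C_j)$. Without a subscript, $c$ and $C$ denote positive universal constants that may change between lines. We write $\mathcal L(\eta)$ for the law of $\eta$, and $\|\mu-\nu\|_{\rm TV}=\sup_A|\mu(A)-\nu(A)|$.

Let $\kappa(x)$ be the number of parts containing $x$, let $\kappa=\max_x\kappa(x)$, and put $\psi(x)=1/\kappa(x)$. Define

$$s_j=\pi_j(\psi)\ge1/\kappa,\qquad q_j=\pi(C_j)s_j,\qquad \nu_j(dx)=\psi(x)\pi_j(dx)/s_j .$$

Then $q$ is a probability vector and

$$\pi=\sum_{j=1}^Wq_j\nu_j. \tag{1}$$

The parts are linked by a connected simple graph $G$ on $\{1,\dots,W\}$. Put $p_{jk}=\pi_j(C_k)$. Each edge $e=\{j,k\}$ carries a number $\delta_e$ with

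$$0<\delta_e\le\min(p_{jk},p_{kj}). \tag{2}$$

Regard the $\delta_e$ as conductances, and let $R$ be the largest effective resistance between two vertices. The *linked covers* of Hallgren and Koski correspond to the path $1,2,\dots,W$, for which $R=\sum_e1/\delta_e$.

Let $\theta^v(j,k)=-\theta^v(k,j)$ be the unit electrical current from vertex $1$ to vertex $v$, with $\theta^1=0$. Its energy is the effective resistance between these vertices, and no edge carries more than the total current (see Lyons and Peres 2016). Thus

$$|\theta^v(e)|\le1,\qquad\sum_e\theta^v(e)^2/\delta_e\le R. \tag{3}$$

Since $p_{jk}/p_{kj}=\pi(C_k)/\pi(C_j)$, conservation of current gives

$$\frac{q_v}{\pi(C_1)}=s_v\prod_{(j,k)}p_{jk}^{\,\theta^v(j,k)}, \tag{4}$$

where the product is over ordered pairs of neighbours. On a path the currents do not depend on the $\delta_e$.

Agent $j$ has a Markov kernel $P_j$ on $C_j$ with invariant distribution $\pi_j$. We assume that, for some $\tau\ge1$,

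$$\|P_jf\|_{L^2(\pi_j)}\le(1-1/\tau)\|f\|_{L^2(\pi_j)}\quad\text{whenever }\pi_j(f)=0. \tag{5}$$

For MH kernels this says that the absolute spectral gap is at least $1/\tau$. Reversibility is not required, and $\tau=1$ is independent sampling.

A *run* is a trajectory of some $P_j$, recorded after burn-in. All runs are independent. Let $\beta$ be the sum, over all runs, of the total variation distance between the law of the first recorded state and the corresponding $\pi_j$.

### 2.1 Merging

The algorithm inserts complex estimates into (4), normalizes, and only then takes real parts.

**Algorithm 1** Merging

> 1. In parallel, each agent $j$ computes the following from separate runs:
>    - an estimate $F_j$ of $s_j$, by Algorithm 2 with $f=\psi$;
>    - for each neighbour $k$, an estimate $F_{jk}$ of $p_{jk}$, by Algorithm 2 with $f=\mathbb I_{C_k}$;
>    - a candidate $\xi^j$, by Algorithm 3.
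> 2. Using principal powers, put
> $$z_v=F_v\prod_{(j,k)}F_{jk}^{\,\theta^v(j,k)},\qquad y_v=\frac{z_v}{\sum_uz_u},\qquad \hat q_v=\frac{(\operatorname{Re}y_v)_+}{\sum_u(\operatorname{Re}y_u)_+}.$$
> If some $F_{jk}=0$ or $\sum_uz_u=0$, let $\hat q$ be uniform.
> 3. Draw $J$ from $\hat q$ and return $\eta=\xi^J$.

An agent with $d$ neighbours makes $2d+3$ runs of total length at most $(3d+4)M$. On a linked cover this is at most seven runs and $10M$ steps.

### 2.2 Estimation of the Overlaps

**Algorithm 2** Complex average of $f$

> 1. Draw $k\ge1$ with probability $2^{-k}$. If $k>M$, put $N=M$, $\Omega=0$ and go to step 4.
> 2. Draw $i\sim\mathrm{Bin}(k,1/2)$. Put $h=\lfloor M/k\rfloor$ and $N=M+ih$.
> 3. Draw $\omega$ on the complex unit circle with density $1+(-1)^{k-i}\operatorname{Re}(\omega^k)$ relative to the uniform distribution. Put
> $$\Omega=\frac{4N}{h}\Big(\frac2{k!}\Big)^{1/k}\omega .$$
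> 4. Let $\bar f'$ and $\bar f$ be the averages of $f$ over two runs of lengths $M$ and $N$. Return $F=(1-\Omega)\bar f'+\Omega\bar f$.

Up to exponentially small terms, the moments of $\bar f$ are polynomials in $1/N$. The pair $(N,\Omega)$ cancels their nonconstant terms in expectation. Since $\Omega$ is bounded, the fluctuations grow by only a constant factor.

### 2.3 Subspace Sampling

**Algorithm 3** Candidate from $\nu_j$

> 1. Make a run of length $M$, and keep each visited state $x$ independently with probability $\psi(x)$.
> 2. Put $\ell=\lfloor M/(4\kappa)\rfloor$. If $\ell=0$ or fewer than $2\ell$ states were kept, return the last state of the run.
> 3. Otherwise draw $I$ uniformly from $\{1,\dots,\ell\}$ and return kept state number $\ell+I$.

## 3 Applications and Results

### 3.1 A Three-Point Space

Let $\pi$ be uniform on $\{1,2,3\}$, with $C_1=\{1,2\}$ and $C_2=\{2,3\}$. Take $M$ independent samples from each part, and let $a$ and $b$ be the two frequencies of state 2. Outside an exponentially unlikely event, exactly one distribution has these empirical conditionals. The estimators of Hallgren and Koski, Vardi, and Dinner et al all return it. It gives state 2 the mass

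$$\phi(a,b)=\frac{ab}{a+b-ab}.$$

At $(1/2,1/2)$ both pure second derivatives of $\phi$ equal $-16/27$. The frequencies are independent with variance $1/(4M)$, so

$$\mathbb E\,\phi(a,b)=\frac13-\frac4{27M}+o(1/M).$$

A draw from the estimated distribution therefore has error at least $(4/27+o(1))/M$. By Proposition 1, Algorithm 1 has error at most $Ce^{-cM}$.

### 3.2 Linked Covers

Suppose that each chain starts with a density bounded by $D$ relative to $\pi_j$, and let $\varepsilon\le1/2$. By (5), a burn-in of $\tau\log(14WD/\varepsilon)$ steps gives $\beta\le\varepsilon/2$. Since $R\ge W-1$, Proposition 1 gives error $\varepsilon$ with

$$O\big(\tau R\log(1/\varepsilon)+\tau\log D\big)$$

steps per agent, burn-in included. For the quantile cover of Hallgren and Koski with overlaps of probability $\vartheta\le1/W$, one can take $\delta_e=\vartheta W/2$. Then $R\le2/\vartheta$, whatever the number of agents.

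When all $\delta_e$ equal $\delta$, the total work after burn-in is $O(\tau W^2\delta^{-1}\log(1/\varepsilon))$. By Proposition 3, a sequential scheme that distributes its steps adaptively needs the same order of work in the worst case. In this sense the $W$ agents achieve a linear speedup over the best sequential scheme.

Pairwise comparisons along a path of $n$ items are the special case $C_j=\{j,j+1\}$, $\tau=1$. If neighbouring probabilities have bounded ratios, we use $O(n^2\log(1/\varepsilon))$ comparisons. The general bound of Fotakis et al (2022) is $\tilde O(n^5)$ here, and they note that monotonicity saves a factor $n$. Their output is exact, which by Proposition 3 is impossible in general with a fixed budget.

### 3.3 Grid Covers

Let $G$ be a grid of fixed dimension with equal sides, with $\kappa$ bounded and $\delta_e=\delta$. In two dimensions $R\asymp\delta^{-1}\log W$, and Propositions 1 and 3 give the optimal order $\tau\delta^{-1}\log W\log(1/\varepsilon)$ per agent. In higher dimensions $R\asymp1/\delta$, and $O(\tau\delta^{-1}\log(W/\varepsilon))$ steps suffice. This matches the lower bound when $\varepsilon\le1/W$.

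### 3.4 Discussion and Developments

The results identify orders of magnitude. The constants are large, and we make no claim about performance at moderate accuracy. The gap condition (5) is stronger than the irreducibility assumed by Hallgren and Koski, but irreducibility alone gives no rate. The lower bound does not cover methods that use the target density outside the local kernels.

Like the original result, ours concerns the law of one draw. The vector $\hat q$ can be reused with new candidates. Each resulting draw obeys the same bound, and (8) below controls the error they share. The optimal cost of many jointly independent draws is left open.

# A Theoretical Results

The first proposition is the main result.

**Proposition 1** *Assume (2) and (5), and let $\eta$ be the output of Algorithm 1 with $M\ge1$.*

1. *For every connected graph $G$,*
$$\|\mathcal L(\eta)-\pi\|_{\rm TV}\le\beta+C\exp\Big(-\frac{cM}{\tau(R+\kappa)}\Big)+C\sum_e\exp\Big(-\frac{c\delta_eM}{\tau}\Big). \tag{6}$$
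2. *For every linked cover,*
$$\|\mathcal L(\eta)-\pi\|_{\rm TV}\le\beta+C\exp\Big(-\frac{cM}{\tau R}\Big). \tag{7}$$
3. *For every connected graph $G$, the weights satisfy*
$$\mathbb E\Big(\sum_v|\hat q_v-q_v|\Big)^2\le4\beta+\frac{C\tau(R+\kappa)}M+C\sum_e\exp\Big(-\frac{c\delta_eM}{\tau}\Big). \tag{8}$$

The next proposition describes Algorithm 2 and does not involve a cover. For a random variable we write $\|X\|_k=(\mathbb E|X|^k)^{1/k}$.

**Proposition 2** *Let a kernel $P$ with invariant distribution $\mu$ satisfy (5). Let $f$ take values in $[0,1]$, with $p=\mu(f)>0$. Let $F$ be the output of Algorithm 2 from stationary runs, and put*

$$X=F/p-1,\qquad\tilde X=X\,\mathbb I(|X|\le1/4),\qquad n=Mp/\tau .$$

1. *For $x>0$, $\mathbb P(|X|>x)\le12\exp(-cn\min(x,x^2))$. For $1\le k\le n$, $\|X\|_k\le C\sqrt{k/n}$.*
2. *For integers $1\le k\le cn$, $|\mathbb EX^k|\le e^{-2n/3}$.*
3. *If $g$ is holomorphic near the disc $|x|\le1/2$, then*
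$$|\mathbb Eg(\tilde X)-g(0)|\le Ce^{-cn}\sup_{|x|\le1/2}|g(x)| .$$

For the lower bound, a *scheme* is a randomized procedure that learns about the target only through two kinds of request. A *draw* in part $j$ returns an exact sample from $\pi_j$. A *step* in part $j$ returns a sample from $P_j(x,\cdot)$, for an $x\in C_j$ chosen by the scheme. Requests may depend on all earlier answers. Algorithm 1 with stationary runs is a scheme, with one draw per run.

**Proposition 3** *Let $G$ be connected with degrees at most $d$, where $d\ge2$. Let $\tau\ge1$ and $0<\delta_e\le1/(1000d^2)$. There are a finite space, a cover with $\kappa=2$, and a family of targets and reversible kernels satisfying (2) and (5), for which the following hold.*

1. *Every scheme with at most $B$ draws and $M$ steps in each part satisfies*
$$\sup_\pi\|\mathcal L(\eta)-\pi\|_{\rm TV}\ge c\exp\Big(-\frac{C(B+M/\tau)}R\Big), \tag{9}$$
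*where the supremum is over the family.*
2. *If $G$ is a path and the $\delta_e$ are equal, then (9) holds for every scheme with at most $WB$ draws and $WM$ steps in total.*

# B Proofs

## B.1 Proof of Proposition 1

We use Proposition 2, which is proved independently in Section B.2. Coupling the first states of the runs changes the output with probability at most $\beta$. We may therefore assume that all runs are stationary.

### *B.1.1 The Candidates*

**Lemma 1 (Candidates)** *$\|\mathcal L(\xi^j)-\nu_j\|_{\rm TV}\le C\exp(-cM/(\kappa\tau))$.*

*Proof* Write $P,\mu,s,\nu$ for $P_j,\pi_j,s_j,\nu_j$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. We may assume $\ell\ge1$. Extend the run indefinitely. The kept states $\zeta_1,\zeta_2,\dots$ form a Markov chain, whose kernel we call $T$. We first show that $T$ inherits (5), a fact that is familiar for reversible chains.

Let $f$ be real and bounded, and put $u=\psi f+(1-\psi)Tf$. Conditioning on one step gives $Tf=Pu$. Hence $\mu(Tf)=\mu(u)$, which rearranges to $\nu(Tf)=\nu(f)$.

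Suppose now that $\nu(f)=0$, and put $a=\mu(u)$ and $\rho=1-1/\tau$. By convexity,

$$(u-a)^2\le\psi(f-a)^2+(1-\psi)(Tf-a)^2 .$$

Integration gives

$$\|u-a\|^2-\|Tf-a\|^2\le s\{\nu(f^2)-\nu((Tf)^2)\}.$$

Multiply by $\rho^2$. By (5), $\rho^2\|u-a\|^2\ge\|Tf-a\|^2$, and also $\|Tf-a\|^2\ge s\,\nu((Tf)^2)$. Therefore

$$(1-\rho^2)\,\nu((Tf)^2)\le\rho^2\{\nu(f^2)-\nu((Tf)^2)\},$$

that is, $\nu((Tf)^2)\le\rho^2\nu(f^2)$.

Put $m=\lceil4\ell/s\rceil$, so that $m\le M$ and $4\ell\le ms\le5\ell$. Let $\mathcal E$ be the event that at least $2\ell$ of the first $m$ states are kept. Adjoining an independent uniform variable to each state preserves (5). Lemma 3 below, applied to the indicator of being kept, gives $\mathbb P(\mathcal E^c)\le6e^{-\ell/(80\tau)}$.

The expected number of kept states in a set $A$ up to time $m$ is $ms\,\nu(A)$. Hence $\mathbb P(\zeta_I\in A,\mathcal E)\le5\nu(A)$. For $f=\mathbb I_A-\nu(A)$ it follows that

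$$|\mathbb Ef(\zeta_{I+\ell})|=|\mathbb E\,T^\ell f(\zeta_I)|\le5e^{-\ell/\tau}+\mathbb P(\mathcal E^c).$$

On $\mathcal E$ the candidate equals $\zeta_{I+\ell}$. Its error is thus at most $17e^{-\ell/(80\tau)}$, and $\ell\ge M/(4\kappa)-1$. ∎

The candidates are independent of $J$. By (1) and Lemma 1, the proof of (6) reduces to bounding $\|\mathbb E\hat q-q\|_{\rm TV}$.

### *B.1.2 Moments of the Weights*

Let $\alpha$ range over ordered pairs of neighbours. Let $X_\alpha,n_\alpha$ and $X_v,n_v$ be the quantities of Proposition 2 for $F_\alpha$ and $F_v$. All the variables $X_\alpha$, $X_v$ are independent. Fix a universal $c_0>0$ such that $\mathbb P(|X_\alpha|>1/4)\le12e^{-c_0n_\alpha}$ and part 3 of Proposition 2 holds with $c=c_0$. Define

$$\sigma^2=\frac{\tau(2R+\kappa)}M,\qquad\epsilon=\sum_\alpha e^{-c_0n_\alpha},\qquad K=\big\lfloor a\min\{\sigma^{-2},\log(1/\epsilon)\}\big\rfloor,$$

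where $a\le1/4$ is a small universal constant chosen below. If $K<1$, then (6) and (8) hold trivially for large $C$. Assume therefore that $K\ge1$, so that $\epsilon\le e^{-K/a}$ and $\sigma^{-2}\ge K/a$.

Put

$$L_\alpha=\log(1+\tilde X_\alpha),\qquad G_v=\sum_\alpha\theta^v(\alpha)L_\alpha,\qquad Y_v=(1+X_v)e^{G_v},\qquad Z=\sum_vq_vY_v .$$

With probability at least $1-12\epsilon$, all $|X_\alpha|$ are at most $1/4$. On that event $z_v=q_vY_v/\pi(C_1)$ by (4). At a cost of $C\epsilon$ in (6) and (8), we may thus assume that $\hat q$ is always computed from $y_v=q_vY_v/Z$, and is uniform if $Z=0$.

*Size of the fluctuations.* We have $|L_\alpha|\le2|\tilde X_\alpha|\le1/2$. Proposition 2 gives

$$\mathbb P(|L_\alpha|>x)\le12e^{-cn_\alpha x^2}\quad(x>0),\qquad|\mathbb EL_\alpha|\le Ce^{-c_0n_\alpha}.$$

So the real and imaginary parts of $L_\alpha-\mathbb EL_\alpha$ are sub-Gaussian with variance parameter $C/n_\alpha$. By (2) and (3), $\sum_\alpha\theta^v(\alpha)^2/n_\alpha\le\sigma^2$. Independence shows that both parts of $G_v-\mathbb EG_v$ are sub-Gaussian with variance parameter $C\sigma^2$. Also $|\mathbb EG_v|\le C\epsilon$. For $1\le k\le\sigma^{-2}$ we obtain

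$$\|G_v\|_{2k}\le C(\sigma\sqrt k+\epsilon),\qquad\|e^{|G_v|}\|_{2k}\le C .$$

Since $n_v\ge\sigma^{-2}$, we also have $\|X_v\|_k\le C\sigma\sqrt k$. Now $|Y_v-1|\le(|X_v|+|G_v|)e^{|G_v|}$, and $X_v$ is independent of $G_v$. Hence

$$\|Y_v-1\|_k\le C(\sigma\sqrt k+\epsilon),\qquad1\le k\le\sigma^{-2}. \tag{10}$$

For $k=4K$ the right side is at most $C(2\sqrt a+e^{-1/a})$. Taking $a$ small and using Minkowski's inequality gives

$$\|Y_v-1\|_{4K}\le\tfrac14,\qquad\|Z-1\|_{4K}\le\tfrac14. \tag{11}$$

*Bias of monomials.* For $l\le K$ and any vertices $v_1,\dots,v_l$,

$$\mathbb E[Y_{v_1}\cdots Y_{v_l}]=\prod_\alpha\mathbb E(1+\tilde X_\alpha)^{b_\alpha}\prod_v\mathbb E(1+X_v)^{l_v}.$$

Here the $b_\alpha$ are real with $|b_\alpha|\le K$ by (3), and the $l_v$ are nonnegative integers with sum $l$. By part 3 of Proposition 2, factor $\alpha$ differs from 1 by at most $C2^Ke^{-c_0n_\alpha}$. By part 2, which applies for small $a$, factor $v$ differs from 1 by at most $2^Ke^{-2/(3\sigma^2)}$. At most $K$ of the $l_v$ are nonzero. The differences therefore sum to at most

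$$C2^Ke^{-K/a}+K2^Ke^{-2K/(3a)}.$$

For small $a$ this is at most $8^{-K}/2$ for every $K\ge1$, and we now fix $a$. Since $|\prod(1+x_i)-1|\le\exp(\sum|x_i|)-1$,

$$|\mathbb E[Y_{v_1}\cdots Y_{v_l}]-1|\le8^{-K}. \tag{12}$$

### *B.1.3 Proof of Convergence*

We approximate $Y_v/Z$ by

$$H_v=Y_v\sum_{i=0}^{K-1}(1-Z)^i .$$

This is a polynomial of degree at most $K$ in $Y_1,\dots,Y_W$. Its coefficients sum to 1, and their absolute values sum to at most $2^K$. By (12), $|\mathbb EH_v-1|\le4^{-K}$. By (11) and Hölder's inequality, $\|H_v\|_2\le\frac54\sum_{i\ge0}4^{-i}=\frac53$.

Let $\mathcal A=\{|Z-1|\le1/2\}$ and $\mathcal A_v=\mathcal A\cap\{|Y_v-1|\le1/2\}$. Markov's inequality and (11) give $\mathbb P(\mathcal A_v^c)\le2\cdot16^{-K}$. On $\mathcal A_v$ we have $\operatorname{Re}(Y_v/Z)>0$ and

$$|Y_v/Z-H_v|=|Y_v/Z|\,|1-Z|^K\le3\cdot2^{-K}.$$

The Cauchy–Schwarz inequality then yields

$$\mathbb E[(\operatorname{Re}y_v)_+;\mathcal A]\ge q_v\Big(1-4^{-K}-\tfrac53\sqrt2\,4^{-K}-3\cdot2^{-K}\Big)\ge q_v(1-5\cdot2^{-K}). \tag{13}$$

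Next we control the final normalization. On $\mathcal A$ put $D=\sum_v(\operatorname{Re}y_v)_-$. Since $\sum_vy_v=1$, we have $\hat q_v=(\operatorname{Re}y_v)_+/(1+D)$. The numbers $(\operatorname{Re}y_v)_+-\hat q_v$ are therefore nonnegative with sum $D$. Moreover,

$$\mathbb E[D;\mathcal A]\le2\sum_vq_v\mathbb E[|Y_v|;\mathcal A_v^c]\le\tfrac52\sqrt2\,4^{-K}\le2\cdot2^{-K}.$$

Together with (13) this gives

$$\|\mathbb E\hat q-q\|_{\rm TV}=\sum_v(q_v-\mathbb E\hat q_v)_+\le7\cdot2^{-K}.$$

With $a'=a\log2<1$ we have $2^{-K}\le2e^{-a'/\sigma^2}+2\epsilon^{a'}$ and

$$\epsilon\le\epsilon^{a'}\le\sum_\alpha e^{-a'c_0n_\alpha}\le2\sum_e\exp(-a'c_0\delta_eM/\tau).$$

This proves (6).

For a linked cover, $\kappa\le W\le2R$. Put $x=cM/(\tau R)$, with $c$ from (6), and $t_e=\delta_eR$. Then $t_e\ge1$ and $\sum_e1/t_e=1$. If $x\ge1$,

$$\sum_e\exp(-xt_e)\le\exp(-x)\sum_e\exp(1-t_e)\le\exp(-x)\sum_e1/t_e=\exp(-x).$$

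This proves (7), which is trivial for $x<1$.

For (8), put $\Delta=\sum_vq_v|Y_v-1|\ge|Z-1|$. On $\mathcal A$ we have $\sum_v|y_v-q_v|\le4\Delta$ and

$$\sum_v|\hat q_v-\operatorname{Re}y_v|=2D\le\sum_v|\operatorname{Re}y_v-q_v| .$$

Hence $\sum_v|\hat q_v-q_v|\le8\Delta$ on $\mathcal A$. The same holds off $\mathcal A$, where $\Delta>1/2$. By (10), $\|\Delta\|_2\le C(\sigma+\epsilon)$, and (8) follows. ∎

## B.2 Proof of Proposition 2

We need one lemma on the pair $(N,\Omega)$ and one on the chain.

**Lemma 2 (Extrapolation)** *In Algorithm 2, $M\le N\le2M$, $|\Omega|\le44$, and for integers $0\le r\le k\le M$,*

$$\mathbb E[\Omega^kN^{-r}]=\mathbb I(r=0).$$

*Proof* The bounds follow from $ih\le M$, $h\ge M/(2k)$ and $k!\ge2(k/e)^k$, which give $|\Omega|\le16e<44$.

The identity is trivial for $k=0$, so let $k\ge1$. Given steps 1 and 2, the mean of $\Omega^k$ is zero unless step 1 drew this $k$. If it did, the mean of $\omega^k$ is $(-1)^{k-i}/2$. Hence, with $h=\lfloor M/k\rfloor$,

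$$\mathbb E[\Omega^kN^{-r}]=\frac1{k!\,h^k}\sum_{i=0}^k(-1)^{k-i}\binom ki(M+ih)^{k-r}.$$

The sum is the $k$th difference of $x^{k-r}$ with step $h$. It equals $k!\,h^k$ if $r=0$ and vanishes otherwise. ∎

**Lemma 3 (Moments of a Run)** *Let $P,\mu,f,p$ be as in Proposition 2. For a stationary run put $U_m=(mp)^{-1}\sum_{t=1}^m(f(\xi_t)-p)$.*

1. *For $x>0$, $\mathbb P(|U_m|>x)\le6\exp\big(-\frac{mp}{80\tau}\min(x,x^2)\big)$.*
2. *For each $l\ge1$ there are numbers $a_{l1},\dots,a_{ll}$ such that, for all $m\ge1$,*
$$\Big|\mathbb EU_m^l-\sum_{r=1}^la_{lr}m^{-r}\Big|\le l!\Big(\frac{60\tau}{mp}\Big)^le^{-2m/(3\tau)} .$$

*Proof* Put $\gamma=1/\tau$, $g=f-p$ and $S_m=mpU_m$. On complex $L^2(\mu)$ define $T_zu=e^{zg}Pu$ for $|z|\le\gamma/60$. Then $\mathbb Ee^{zS_m}=\mu(T_z^m1)$. Since $|g|\le1$ and $\mu(g^2)\le p$, the operator $V=T_z-P$ satisfies

$$\|V\|\le2|z|\le\gamma/30,\qquad\|V1\|\le2|z|\sqrt p .$$

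Let $\rho=1-2\gamma/3$, and consider $\zeta$ with $|\zeta|\ge\rho$ and $|\zeta-1|\ge\gamma/3$. The kernel $P$ preserves the constants and their orthogonal complement. By (5), the resolvent $\mathcal R_0=(\zeta-P)^{-1}$ has norm at most $3/\gamma$. A Neumann series shows that $\mathcal R_z=(\zeta-T_z)^{-1}$ exists, with

$$\|\mathcal R_z\|\le\frac{10}{3\gamma},\qquad\|\mathcal R_z-\mathcal R_0\|\le\frac1{3\gamma}.$$

Let $\Pi_z$ be the spectral projection of $T_z$ for the disc $|\zeta-1|<\gamma/3$. Integration over the boundary gives $\|\Pi_z-\Pi_0\|\le1/9$, where $\Pi_0$ projects onto the constants. So $\Pi_z$ has rank one. Let $\lambda(z)$ be the corresponding eigenvalue of $T_z$, and put $b(z)=\mu(\Pi_z1)$. Both are holomorphic, with $|\lambda-1|\le\gamma/3$ and $|b-1|\le1/9$. We obtain

$$\mathbb Ee^{zS_m}=b(z)\lambda(z)^m+\varrho_m(z),\qquad\varrho_m(z)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=\rho}\zeta^m\mu(\mathcal R_z1)\,d\zeta. \tag{14}$$

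*The remainder.* The resolvent identity gives

$$\mu(\mathcal R_z1)=\frac1{\zeta-1}+\frac{\mu\big((V+V\mathcal R_zV)1\big)}{(\zeta-1)^2}.$$

The first term contributes nothing to the integral. The numerator of the second has modulus at most $\gamma/27$. The average of $|\zeta-1|^{-2}$ over the circle is $1/(1-\rho^2)\le3/(2\gamma)$. Hence

$$|\varrho_m(z)|\le\rho^m\le e^{-2m/(3\tau)}. \tag{15}$$

*The eigenvalue.* Write $\Pi_z1/b(z)=1+w$, where $\mu(w)=0$. Then $\lambda(1+w)=1+Pw+V(1+w)$. Projection onto the functions with mean zero gives

$$\{|\lambda|-(1-\gamma)-\gamma/30\}\|w\|\le2|z|\sqrt p,$$

so $\|w\|\le4\tau|z|\sqrt p$. Taking means instead, and using $\mu(g)=0$, gives

$$|\lambda-1|\le|\mu(e^{zg}-1)|+\|e^{zg}-1\|\,\|w\|\le9\tau p|z|^2. \tag{16}$$

For real $z$, (14)–(16) give $\mathbb Ee^{zS_m}\le3\exp(9m\tau pz^2)$. Chernoff's bound with $z=\pm\min(x,1)/(60\tau)$ proves part 1.

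By (16), $\log\lambda$ vanishes to second order at 0. The $l$th derivative of $b\,e^{m\log\lambda}$ at 0 is therefore a polynomial in $m$ of degree at most $l/2<l$. By (15) and Cauchy's estimate, $|\varrho_m^{(l)}(0)|\le l!(60\tau)^le^{-2m/(3\tau)}$. Differentiating (14) $l$ times and dividing by $(mp)^l$ proves part 2. ∎

We now prove the three parts of the proposition. Write $X=(1-\Omega)U'_M+\Omega U_N$, where the prime marks the first run.

*i)* By Lemma 2, $|X|\le45|U_M'|+44|U_N|$ and $N\ge M$. Lemma 3 gives the tail bound. Integrating the tails shows that $\|X\|_k$ and $\|U'_M\|_k$ are at most $C(\sqrt{k/n}+k/n)$.

*ii)* Let $1\le k\le n$, so that $k\le M$. Conditioning on $(N,\Omega)$ gives

$$\mathbb EX^k=\sum_{l=0}^k\binom kl\,\mathbb E(U_M')^{k-l}\;\mathbb E\big[(1-\Omega)^{k-l}\Omega^l\,\mathbb E(U_N^l\mid N)\big].$$

The term $l=0$ vanishes, because $\mathbb E(1-\Omega)^k=0$ by Lemma 2. For $l\ge1$, insert part 2 of Lemma 3. The main part is a linear combination of terms $\mathbb E[\Omega^iN^{-r}]$ with $1\le r\le l\le i\le k$, and these all vanish. The remainder in Lemma 3 is at most $(60k/n)^le^{-2n/3}$. Hence

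$$|\mathbb EX^k|\le e^{-2n/3}\big(45\|U_M'\|_k+2640k/n\big)^k .$$

The bracket is at most 1 when $k\le cn$ with $c$ small.

*iii)* Normalize so that $|g|\le1$ on the disc. The $k$th Taylor coefficient then has modulus at most $2^k$. Let $K=\lfloor c_1n\rfloor$. The claim is trivial if $K=0$. Choose the universal constant $c_1\le1/2$ so that part 2 applies for $k\le K$ and $\|X\|_K\le1/8$. The Taylor polynomial $g_K$ of degree $K$ satisfies

$$|\mathbb Eg_K(X)-g(0)|\le2^{K+1}e^{-2n/3}.$$

If $|X|\le1/4$, then $|g(\tilde X)-g_K(X)|\le2^{-K}$. If $|X|>1/4$, then $\tilde X=0$ and

$$|g(\tilde X)-g_K(X)|\le\sum_{k=1}^K2^{-k}(4|X|)^k\le(4|X|)^K .$$

The last expression has mean at most $2^{-K}$. The total error is at most $2^{K+1}e^{-2n/3}+2^{1-K}\le Ce^{-cn}$. ∎

## B.3 Proof of Proposition 3

We construct targets depending on a parameter $z$, so that the probability of one state has a pole at a bounded complex value of $z$. The output probabilities of a scheme are entire functions of controlled growth, and such functions cannot approximate it too well.

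### *B.3.1 The Targets*

Choose vertices $u,v$ at effective resistance $R$. Let $\varphi$ be the voltage with $\varphi_u=1$ and $\varphi_v=0$. Then $0\le\varphi\le1$ and

$$\sum_{e=\{j,k\}}\delta_e(\varphi_k-\varphi_j)^2=1/R. \tag{17}$$

Let $D_j$ be the graph distance from $j$ to $\{u,v\}$, and put $b=1/(100d)$. At most $2d^i$ vertices have $D_j=i$, so $\sum_{j\ne u,v}b^{D_j}\le2/99$.

Let $\mathsf S$ consist of the vertices and edges of $G$, and let $C_j$ consist of $j$ and the edges at $j$. Label the ends of each edge $e=\{j,k\}$ so that $D_j\le D_k$. For $z\in\mathbb C$, define a complex measure $m_z$ on $\mathsf S$ by

$$m_z(e)=3\delta_eb^{D_j}\exp(z\varphi_k),\qquad m_z(C_i)=b^{D_i}\exp(z\varphi_i)\quad(1\le i\le W).$$

The second formula determines the masses of the vertices. Put $\pi_{z,i}(x)=m_z(x)/m_z(C_i)$ for $x\in C_i$. These functions are entire in $z$, and

$$\pi_{z,j}(e)=3\delta_e\exp\{z(\varphi_k-\varphi_j)\},\qquad\pi_{z,k}(e)=3\delta_eb^{D_j-D_k}\in\{3\delta_e,\,300d\delta_e\}. \tag{18}$$

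In particular, for every vertex $i$,

$$\sum_{e\ni i}|\pi_{z,i}(e)|\le0.3\qquad\text{if }|\operatorname{Re}z|\le1. \tag{19}$$

For $z\in[-1,1]$ the measure $m_z$ is thus positive, and the target $\pi_z=m_z/m_z(\mathsf S)$ satisfies (2) by (18). Let $P_i$ redraw the state from $\pi_{z,i}$ with probability $1/\tau$ and otherwise stay put. This kernel is reversible and satisfies (5).

We have $m_z(\mathsf S)=\sum_im_z(C_i)-\sum_em_z(e)$. For $|\operatorname{Re}z|\le1$ it follows that

$$|m_z(\mathsf S)-1-\exp(z)|\le\exp(1)\Big\{\frac2{99}+\frac3{1000d}\Big(2+\frac2{99}\Big)\Big\}<0.1. \tag{20}$$

On the circle of radius $1/2$ about the principal value of $\log(-1)$ we have $|1+\exp(z)|>0.35$. By Rouché's theorem, $m_{z_*}(\mathsf S)=0$ for some $z_*$ inside this circle. Here $|z_*|<4$, and $|m_{z_*}(v)|\ge0.7$ by (19), since $m_z(C_v)=1$.

### *B.3.2 Growth of the Output Probability*

Put

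$$\chi_i(z)=\sum_{x\in C_i}\frac{|\pi_{z,i}(x)-\pi_{0,i}(x)|^2}{\pi_{0,i}(x)}.$$

Since $\sum_x\pi_{z,i}(x)=1$, the Cauchy–Schwarz inequality gives

$$\sum_x|\pi_{z,i}(x)|\le\sqrt{1+\chi_i(z)}\le1+\chi_i(z).$$

The difference at $x=i$ is minus the sum of the differences at the edges. By Cauchy–Schwarz and (19), its term in $\chi_i$ is at most $3/7$ of the sum of the other terms. Hence (17) and (18) give, for $|z|\le10$,

$$\chi_i(z)\le C\sum_{e=\{i,k\}}\delta_e(\varphi_k-\varphi_i)^2,\qquad\sum_i\chi_i(z)\le C/R. \tag{21}$$

Let $g(z)$ be the probability that the scheme returns the state $v$ under $\pi_z$. With its internal randomness fixed, the scheme is one of finitely many finite decision trees. For each tree, this probability is a sum over leaves of products of branch probabilities. So $g$ extends to an entire function.

For complex $z$, the moduli of the branch weights sum to at most $1+\chi_i$ at a draw in part $i$. They sum to at most $1+\chi_i/\tau$ at a step in part $i$. By induction on the depth, the moduli of the leaf weights sum to at most the largest product of these bounds along a path. With the budget of part 1, (21) gives

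$$|g(z)|\le\exp(Cx)\quad(|z|\le10),\qquad x=\frac{B+M/\tau}R. \tag{22}$$

In part 2, let $\delta$ be the common value of the $\delta_e$. The voltage is linear along the path and $R=(W-1)/\delta$. By (21), $\max_i\chi_i\le C/(WR)$. So (22) also holds when only the total budget is limited.

### *B.3.3 The Error Bound*

Let $\varepsilon$ be the left side of (9). We may assume $\varepsilon\le1/4$. Consider the entire function

$$H(z)=m_z(\mathsf S)\,g(z)-m_z(v).$$

By (20), $|H|\le4\varepsilon$ on $[-1,1]$. For $|z|\le10$, both $m_z(\mathsf S)$ and $m_z(v)$ are bounded by a universal constant, so $|H|\le C\exp(Cx)$ by (22). Finally, $|H(z_*)|\ge0.7$.

The map $w\mapsto(w+w^{-1})/2$ sends the unit circle onto $[-1,1]$ and the circle $|w|=16$ into $|z|\le10$. The point $z_*$ has a preimage $w_*$ with $1\le|w_*|\le9<16^{4/5}$. Hadamard's three circles theorem, applied to $H((w+w^{-1})/2)$, gives

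$$0.7\le(4\varepsilon)^{1/5}\,C\exp(Cx).$$

Solving for $\varepsilon$ proves (9) in both cases. ∎
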